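\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\pe}{p_{\mathrm e}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{\bf Can Model Averaging Beat the Correct\\ Spatially Varying Coefficient Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows averaging of geographically weighted regressions is known to withdraw its weight from the misspecified candidates when a correct one is available. We ask whether an average can nevertheless be more accurate than the correct model fitted with its best bandwidth, and we compute the limiting ratio of the two losses in two settings. First, for weights on the simplex and cross-validated bandwidths, the answer depends on the kernel. With the Gaussian or bisquare kernel, averaging reduces asymptotically to selecting the correct model. With the boxcar or Epanechnikov kernel, models containing irrelevant covariates can keep positive weight and lower the loss. Second, for all-subset averaging with a common bandwidth and signed weights, the average beats the correct model if and only if the nonzero coefficient surfaces are linearly dependent within a connected group of correlated covariates. The gain comes from candidates that are individually inconsistent. For $p$ equicorrelated Gaussian covariates whose surfaces share one shape, models with at most two covariates can divide the loss by a factor of order $p^{3/5}$. A lower bound shows that the dependence of this factor on $p$ and on the signal-to-noise ratio is sharp.
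\end{abstract}

\section{Introduction}

The spatially varying coefficient model (SVCM) lets the effect of each covariate change with location. It is usually fitted by geographically weighted regression (GWR), that is, by kernel-weighted least squares around each site \citep{BFC98}. Each covariate then costs an entire surface rather than one parameter, so the choice of covariates has a large effect on accuracy.

Model averaging replaces this choice by a weighted combination of candidate fits. \citet{H07} chose the weights by a Mallows criterion, and the method was extended to non-nested models by \citet{WZZ10} and to varying-coefficient partially linear models by \citet{ZWZZ19}. For GWR, \citet{ZLL26} proposed the spatially varying coefficient Mallows model averaging (SVMMA) estimator, which gives each candidate its own cross-validated bandwidth and takes the weights from the simplex. Their theory treats the bandwidths as given and has two parts. If every candidate is misspecified, the estimator is asymptotically optimal. If some candidates contain all relevant covariates, their total weight tends to one and the estimator is consistent.

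The second part leaves open how accurate the estimator is, and whether anything is lost with the discarded candidates. We therefore ask: \emph{when the correct model is a candidate, can an average have smaller loss than the correct model fitted with its best bandwidth?} We keep the data-generating process fixed, so every candidate that omits a relevant covariate is inconsistent.

The closest earlier work concerns linear least squares. For nested models containing the truth, the Mallows weights on the correct and over-fitted models have a random limit \citep{ZL19}, and a diverging penalty is used to concentrate them on the correct model \citep{ZZLC20}. \citet{PY22} showed that averaging nested models can improve on selection by a constant factor. \citet{CY26} showed that simplex weights on non-nested models can improve the order of the risk; in their correlated example, the signal missed by a useful candidate is comparable to its estimation variance. Weights outside the simplex were used by \citet{AL14} and \citet{LLL15}, and the common constraints are compared by \citet{ZVWZ25}. For affine estimators, \citet{P26} obtained the minimax cost of estimating the best convex or linear combination. Such oracle inequalities do not evaluate the best combination, which is what our question requires.

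This article makes three contributions.
\begin{itemize}
\item We find the limiting weights and loss of SVMMA with cross-validated bandwidths, an estimated variance and boundary effects included. For the two kernels used by \citet{ZLL26} there is no gain over the correct model. Under an explicit sign condition, the correct model even receives weight \emph{exactly} one with probability tending to one. For two other standard kernels, over-fitted models can produce a strict gain.

\item We find the limiting loss when the weights range over a larger polyhedron and the bandwidth is common. For signed weights on all subsets, we give a necessary and sufficient condition for beating the correct model. The main step is that the projections of all subset regressions span every symmetric matrix when the graph of the covariates is connected. Averaging can therefore exploit linear relations among the surfaces, the structure that \citet{JWXJ13} estimate directly, although no candidate imposes such a relation.

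\item We determine how large the gain can be. An explicit combination of one- and two-covariate models gives an upper bound on the loss that is free of the number of covariates in its variance term. A lower bound shows that the noise caused by omitting covariates cannot be cancelled by any choice of weights.
\end{itemize}

Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates the limits for a simulation design of \citet{ZLL26}, and Section 5 discusses their scope. All proofs are in the Appendix.

\section{Methodology}
\subsection{Model Framework}

We observe
\[
y_i=\mu_i+\epsilon_i,\qquad \mu_i=X_i\T\beta(s_i),\qquad i=1,\ldots,n,
\]
where $X_i\in\R^p$ and the sites $s_i$ have density $f$ on a region $D\subset\R^2$ of area $|D|$. Write $Y,\mu,\epsilon$ for the corresponding $n$-vectors.

The candidates are distinct nonempty sets $\A_1,\ldots,\A_M\subseteq\{1,\ldots,p\}$ of sizes $p_1,\ldots,p_M$, with $p$ and $M$ fixed. Let $\A_{true}=\{j:\beta_j\not\equiv0\text{ on }D\}$. As in \citet{ZLL26}, model $m$ is \emph{correct} if $\A_m=\A_{true}$ and \emph{quasi-correct} if $\A_m\supseteq\A_{true}$. The quasi-correct models are numbered $1,\ldots,M_0$, and those that are not correct are called \emph{over-fitted}.

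For a kernel $K$ on $\R^2$, put $K_h(u)=h^{-2}K(u/h)$. If $X_{(m)i}$ is the subvector of $X_i$ indexed by $\A_m$, the GWR fit $\widehat\mu_{m,h}=P_{m,h}Y$ has $i$th entry
\[
X_{(m)i}\T\Big\{\sum_jK_h(s_j-s_i)X_{(m)j}X_{(m)j}\T\Big\}^{-1}\sum_jK_h(s_j-s_i)X_{(m)j}y_j .
\]
The entry is set to zero if the matrix is singular. Omitting $j=i$ from both sums gives the leave-one-out fit $\widehat\mu^-_{m,h}$. The cross-validated bandwidth $\widehat h_m$ minimizes $\mathrm{CV}_m(h)=\|Y-\widehat\mu^-_{m,h}\|^2$ over a grid $\mathcal G_n$.

\subsection{Model Averaging and Weight Choice Criterion}

Let $\mathcal H_n=\{w\in[0,1]^M:\sum_mw_m=1\}$, with vertices $w^0_1,\ldots,w^0_M$. Let $M^*$ index a largest candidate, and set $\widehat\sigma^2=\|Y-PY\|^2/(n-\tr P)$ with $P=P_{M^*,\widehat h_{M^*}}$. For $P(w)=\sum_mw_mP_{m,\widehat h_m}$, the loss and the Mallows criterion are
\begin{equation}\label{crit}
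L_n(w)=\|P(w)Y-\mu\|^2,\qquad \widehat C_n(w)=\|Y-P(w)Y\|^2+2\widehat\sigma^2\tr P(w).
\end{equation}
The SVMMA weight vector $\widetilde w$ minimizes $\widehat C_n$ over $\mathcal H_n$.

We also study a \emph{relaxed} estimator. Define $L_n(w,h)$ and $\widehat C_n(w,h)$ by \eqref{crit} with $P(w)$ replaced by $\sum_mw_mP_{m,h}$. Fix a closed convex polyhedron $\mathcal W\supseteq\mathcal H_n$, possibly all of $\R^M$, and put $\mathcal W_n=\{w\in\mathcal W:\|w\|_1\le\log n\}$. The relaxed estimator uses a minimizer $(\check w,\check h)$ of $\widehat C_n(w,h)$ over $\mathcal W_n\times\mathcal G_n$. This takes one quadratic program per bandwidth. Because the bandwidth is common to all candidates, a gain cannot come from combining several bandwidths into a better kernel.

\section{Asymptotic Properties}
\subsection{Limiting Weights and Loss of the SVMMA Estimator}

Limits are taken as $n\to\infty$ unless another variable is named. Let $\nu$ be the inward unit normal on $\partial D$ and $d\ell$ the arc length. We work under six conditions.

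\medskip
\noindent\textbf{Condition 1.} The triples $(s_i,X_i,\epsilon_i)$ are i.i.d., and their three components are independent. All moments of $X_i$ and $\epsilon_i$ are finite, $E\epsilon_i=0$, $E\epsilon_i^2=\sigma^2>0$, and $\Sigma=E(X_iX_i\T)$ is nonsingular.

\noindent\textbf{Condition 2.} $D$ is a bounded Lipschitz domain, and $f$ is bounded away from zero on $D$. Both $f$ and $\beta$ are restrictions to $D$ of compactly supported $C^2$ functions.

\noindent\textbf{Condition 3.} $H=\int_{\partial D}(\partial_\nu\beta)\T\Sigma\,(\partial_\nu\beta)\,f\,d\ell>0$.

\noindent\textbf{Condition 4.} $K(u)$ is a probability density, is a nonincreasing function of $\|u\|$, and is bounded by a multiple of $e^{-\|u\|}$.

\noindent\textbf{Condition 5.} The grid $\mathcal G_n\subset[n^{-1/3},n^{-1/9}]$ is nonrandom and has at most polynomially many points. For every $t>0$, $\operatorname{dist}(t,n^{1/5}\mathcal G_n)\to0$.

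\noindent\textbf{Condition 6.} Model 1 is correct and model $M^*$ is quasi-correct.
\medskip

Condition 1 allows an intercept. Its independence requirement makes the relations among the covariates the same throughout $D$. Condition 2 covers polygons and smooth regions. Condition 3 excludes only surfaces that are all flat in the normal direction along the whole boundary. Under it, the bias of order $h$ in a boundary strip of width $h$ dominates the interior bias, a classical feature of local constant smoothing \citep{GM79}. Condition 4 covers the usual GWR kernels. Condition 5 lets the grid approximate the optimal bandwidths, which have order $n^{-1/5}$. Condition 6 holds whenever all nonempty subsets are candidates.

Our benchmark is the loss of the correct model at its infeasible best bandwidth,
\[
L_n^\circ=\min_{h\in\mathcal G_n}\|\widehat\mu_{1,h}-\mu\|^2 .
\]
Lemma 3 shows that it has order $n^{2/5}$.

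Put $z_i=\Sigma^{-1/2}X_i$ and $\gamma=\Sigma^{1/2}\beta$. With $e_j$ the coordinate vectors, let $Q_m$ be the orthogonal projection of $\R^p$ onto $\operatorname{span}\{\Sigma^{1/2}e_j:j\in\A_m\}$. Model $m$ estimates $z_i\T Q_m\gamma(s_i)$, and it is quasi-correct exactly when $Q_m\gamma\equiv\gamma$.

Let $k$ be the one-dimensional marginal density of $K$ and let $\kappa=\int x^2k(x)\,dx$. For $u\ge0$ and $t,t'>0$, define
\[
\phi(u)=\frac{\int_{-u}^\infty xk(x)\,dx}{\int_{-u}^\infty k(x)\,dx},\qquad
b(t,t')=tt'\int_0^\infty\phi\Big(\frac ut\Big)\phi\Big(\frac u{t'}\Big)du,\qquad
v(t,t')=\int K_tK_{t'} ,
\]
and write $b_1=b(1,1)$ and $v_1=v(1,1)$. For $l,m\le M_0$, set $t_m=(p_m/p_1)^{1/5}$ and
\[
\Psi_{lm}=\frac25\,\frac{b(t_l,t_m)}{b_1}+\frac35\,\frac{v(t_l,t_m)}{v_1}\,\frac{\tr(Q_lQ_m)}{p_1},\qquad
\Psi(w)=\sum_{l,m\le M_0}w_lw_m\Psi_{lm}.
\]
Let $\Psi^*$ be the minimum of $\Psi$ on $\mathcal H_T=\{w\in\mathcal H_n:w_m=0\text{ for }m>M_0\}$, and let $\mathcal H^*$ be the set of minimizers.

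\begin{thm}
Under Conditions 1--6,
\[
\frac{L_n(\widetilde w)}{L_n^\circ}\pto\Psi^*,\qquad
\frac{L_n(\widetilde w)}{\inf_{w\in\mathcal H_n}L_n(w)}\pto1,\qquad
\operatorname{dist}(\widetilde w,\mathcal H^*)\pto0 .
\]
\end{thm}

Since $\tr(Q_1Q_m)=p_1$ for $m\le M_0$, we have $\Psi_{1m}=\psi(t_m)$, where
\[
\psi(t)=\frac25\,\frac{b(1,t)}{b_1}+\frac35\,\frac{v(1,t)}{v_1}
\]
depends only on the kernel.

\begin{corollary}
Under Conditions 1--6, $\Psi^*<1$ if and only if $\psi(t_m)<1$ for some over-fitted model $m$.
\begin{itemize}
\item[(i)] For the Gaussian kernel and the bisquare kernel $K(u)\propto(1-\|u\|^2)_+^2$, $\psi(t)>1$ for all $t>1$. Hence $\widetilde w_1\pto1$ and $L_n(\widetilde w)/L_n^\circ\pto1$.
\item[(ii)] For the boxcar kernel $K(u)\propto1\{\|u\|\le1\}$, $\Psi^*<1$ if some over-fitted model has $p_m\le2p_1$. For the Epanechnikov kernel $K(u)\propto(1-\|u\|^2)_+$, the same holds if $p_m\le4p_1/3$. In both cases the total weight on over-fitted models exceeds a positive constant with probability tending to one.
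\end{itemize}
\end{corollary}

To describe the misspecified models more precisely, define for a continuous $g:\overline D\to\R^p$
\[
J(g)=\frac\kappa2\int_Dg\T(f\Delta\gamma+2\nabla\gamma\,\nabla f)\,ds+\Big(\int_0^\infty\phi\Big)\int_{\partial D}g\T(\partial_\nu\gamma)\,f\,d\ell ,
\]
where $\nabla\gamma$ is the $p\times2$ Jacobian. Let $g_m=(Q_m-I)\gamma$.

\begin{thm}
Assume Conditions 1--6. If $\psi(t_m)>1$ for $2\le m\le M_0$ and $J(g_m)>0$ for $m>M_0$, then $\Pr(\widetilde w=w_1^0)\to1$. If one of these inequalities is strictly reversed, then $\Pr(\widetilde w=w_1^0)\to0$.
\end{thm}

\begin{remark}
The set $\mathcal H^*$ is nonrandom. It does not involve $\sigma^2$, $f$, $D$ or the shapes of the surfaces. An over-fitted model can help because cross-validation gives it a wider bandwidth. A small weight on it changes the effective kernel to first order, while the variance from its extra covariates is of second order in that weight. Since $t_m$ is usually close to one, these effects are small, and the limits may be approached slowly.
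\end{remark}

\subsection{Efficiency of the Relaxed Model Averaging Estimator}

Outside the simplex, the omitted-variable biases of different candidates can cancel. Let $Q(w)=\sum_mw_mQ_m$. They cancel everywhere exactly when $w$ belongs to the affine space
\[
\mathcal F=\{w\in\R^M:Q(w)\gamma(s)=\gamma(s)\text{ for all }s\in D\}.
\]
The omitted covariates still act as noise in each local fit. We measure this noise by
\[
N(w)=\frac1{\sigma^2|D|}\int_DE\Big\|\sum_mw_mQ_mz_1z_1\T(I-Q_m)\gamma(s)\Big\|^2ds,
\]
and define the \emph{effective number of covariates} and its best value by
\[
\pe(w)=\tr\{Q(w)^2\}+N(w),\qquad \pe^*=\inf_{w\in\mathcal W\cap\mathcal F}\pe(w).
\]
The correct model has $w_1^0\in\mathcal F$ and $\pe(w_1^0)=p_1$.

\begin{thm}
Under Conditions 1--6,
\[
\frac{L_n(\check w,\check h)}{L_n^\circ}\pto\Big(\frac{\pe^*}{p_1}\Big)^{3/5},\qquad
\frac{L_n(\check w,\check h)}{\inf_{\mathcal W_n\times\mathcal G_n}L_n(w,h)}\pto1 .
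\]
If $\mathcal W=\mathcal H_n$, then $\pe^*=p_1$.
\end{thm}

Join covariates $j\ne l$ by an edge when $\Sigma_{jl}\ne0$. Summing over the connected components $\mathcal C$ of this graph, put
\[
r=\sum_{\mathcal C}\dim\operatorname{span}\{\beta_j:j\in\mathcal C\},
\]
where the $\beta_j$ are regarded as functions on $D$. Thus $r<p_1$ exactly when the nonzero surfaces in some component are linearly dependent. Define the total and individual signal-to-noise ratios by
\[
S=\frac{\int_D\beta\T\Sigma\beta\,ds}{\sigma^2|D|},\qquad S_j=\frac{\Sigma_{jj}\int_D\beta_j^2\,ds}{\sigma^2|D|}.
\]

\begin{thm}
Assume Conditions 1--6, let all nonempty subsets be candidates, and let $\mathcal W=\R^M$.
\begin{itemize}
\item[(i)] We have $r\le\pe^*\le p_1$, and $\pe^*<p_1$ if and only if $r<p_1$. With everything else fixed, $\pe^*\to r$ as $\sigma\to\infty$.
\item[(ii)] If $X_i\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue $\lambda$, then
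\[
\pe^*\ge\sum_{j=1}^p\frac{\lambda^2S_j}{2+\lambda^2S_j}.
\]
In particular, $\pe^*\to p_1$ as $\sigma\to0$.
\end{itemize}
\end{thm}

\begin{remark}
When the graph is connected, two proportional nonzero surfaces suffice for a strict gain. Two nonzero constant coefficients are an example. Irrelevant covariates can also matter. If the relevant covariates are centered and uncorrelated and there are no others, then $r=p_1$. One irrelevant covariate correlated with each of them connects the graph and can make $r<p_1$.
\end{remark}

\begin{thm}
Assume Conditions 1--6 and $p\ge2$. Let $X_i\sim N(0,\Sigma)$ have unit variances and common correlation $\rho\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose all models with one or two covariates are candidates. Then some $w\in\mathcal F$ supported on these models satisfies
\[
\pe(w)\le r+C_\rho r^2S,
\]
where $C_\rho$ depends only on $\rho$.
\item[(ii)] Suppose $\beta_1=\cdots=\beta_p$ and all models of some size $q$ are candidates. Put $\varepsilon=(1-\rho)/(\rho q)$. Then some $w\in\mathcal F$ supported on these models satisfies $w\ge0$, $\sum_mw_m\le1+\varepsilon$ and
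\[
\pe(w)\le\Big\{1+\frac{(1+\varepsilon)^2q^2}{p-1}\Big\}(1+2\varepsilon S).
\]
\end{itemize}
\end{thm}

\begin{corollary}
In the setting of Theorem 5, let all nonempty subsets be candidates and $\mathcal W=\R^M$. Suppose $\beta(s)=F(s)\theta$ for a scalar function $F$, where $\theta_j=\pm1$ and $|\sum_j\theta_j|\le\sqrt p$. Then the limit of $L_n(\check w,\check h)/L_n^\circ$ equals
\[
\min\Big\{1,\frac{1+S}p\Big\}^{3/5}
\]
up to factors bounded above and below by positive constants depending only on $\rho$.
\end{corollary}

\begin{remark}
If $p_1>2$, every model used in Theorem 5(i) has loss of order $n$. Their combination has loss of order $n^{2/5}$ and, for bounded $r$ and $S$, improves on the correct model by a factor of order $p_1^{3/5}$. This is the largest possible order, because $\pe^*\ge1$.

Part (ii) shows that negative weights are not always needed. For $q=\lceil p^{1/3}\rceil$ and bounded $S$, we have $\varepsilon\to0$ and $\pe(w)\to1$ as $p\to\infty$, whereas $\pe^*=p$ on the simplex. An arbitrarily small relaxation of the sum constraint can thus give an arbitrarily large gain. These weights are a rescaled form of the complete subset regression of \citet{EGT13}. That averages of subset regressions can act as matrix shrinkage goes back to \citet{LC76}.
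\end{remark}

\section{Numerical Illustration}

The values in this section are evaluations of the limits above, not simulation results. We take Design 3 of \citet{ZLL26} with normal errors and the standard Gaussian kernel, and with sites drawn uniformly from the unit square instead of placed on a grid. There are six Gaussian covariates with $\rho=0.5$, all 63 subsets are candidates, and $\beta=F\theta$ with
\[
\theta=(1,1.2,-1,0.9,0,0)\T,\qquad F(s)=1-(1-2s_1)^2-(1-2s_2)^2 .
\]
Hence $p_1=4$, $r=1$ and $S=R^2/(1-R^2)$, where $R^2=\operatorname{var}(\mu_i)/\operatorname{var}(y_i)$. Condition 3 holds because $\partial_\nu F=4$ on every side.

For the Gaussian kernel, $\kappa=1$ and $\int_0^\infty\phi=\log2$. Also $\int_DF\Delta F=\int_{\partial D}F\partial_\nu F=-16/3$. Every misspecified model therefore has
\[
J(g_m)=\tfrac83(1+2\log2)\,\|(I-Q_m)\Sigma^{1/2}\theta\|^2>0 .
\]
By Corollary 1 and Theorem 2, SVMMA coincides with the cross-validated correct model with probability tending to one.

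For the relaxed estimator with $\mathcal W=\R^M$, let $c=\Sigma\theta$. Let $w'$ give weight $w'_j=\theta_j/c_j$ to the model $\{j\}$ for $j\le4$, and zero to the others. Then $w'\in\mathcal F$, $\tr Q(w')=0.1543$ and $\tr\{Q(w')^2\}=3.4642$. The formula for Gaussian fourth moments gives
\[
\frac{N(w')}S=1+\tr\{Q(w')^2\}-\frac{\sum_{j,l\le4}(4w'_j\theta_lc_l\Sigma_{jl}^2-2\theta_j\theta_l\Sigma_{jl}^3)}{\theta\T\Sigma\theta}=3.3376 .
\]
Minimizing $\pe$ on the line through the correct model and $w'$ gives, to the displayed precision, $\pe^*\le4-14.790/(7.156+3.338S)$. Table~\ref{tab} lists the resulting bounds, which use only five of the 63 candidates.

\begin{table}[h]
\centering
\caption{Upper bounds for the relaxed estimator in Design 3.}\label{tab}
\vspace{2mm}
\begin{tabular}{lccccc}
\toprule
$R^2$ & 0.5 & 0.6 & 0.7 & 0.8 & 0.9\\
\midrule
$\pe^*$ & 2.60 & 2.79 & 3.02 & 3.28 & 3.61\\
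Limiting loss relative to $L_n^\circ$ or to SVMMA & 0.78 & 0.81 & 0.85 & 0.89 & 0.94\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}

The misspecified candidates lose their weight in SVMMA because the simplex prevents their biases from cancelling. Once the constraint is relaxed, they can reduce the effective number of covariates when the surfaces are linearly dependent, and the Mallows criterion attains this reduction. The gain is largest when the individual covariates are weak, and for Gaussian covariates it disappears as the noise vanishes.

Several limitations remain. First, $p$ is fixed as $n\to\infty$, so the statements for large $p$ concern iterated limits. Second, the cancellation uses the fact that $\Sigma$ does not vary over $D$. If it does vary, the weights may need to vary too. Third, our criterion involves exact linear dependence, and nearly dependent surfaces would require a local analysis. Finally, we do not claim that averaging is preferable to fitting a low-rank model directly. Theorem 4(ii) identifies a cost that is specific to working with subset models.

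\appendix
\section*{Appendix: Proofs of Theorems and Corollaries}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first prove five lemmas. Conditions 1--6 are in force throughout, and $c,C$ denote positive constants that may change from line to line. For $s,u\in D$, put
\begin{gather*}
f_h(s)=\int_DK_h(u-s)f(u)\,du,\qquad \omega_h(s,u)=\frac{K_h(u-s)}{f_h(s)},\\
B_h(s)=\int_D\omega_h(s,u)\{\gamma(u)-\gamma(s)\}f(u)\,du,\\
\Omega_{h,h'}(V)=\int_D\int_D\omega_h(s,u)\omega_{h'}(s,u)V(u)f(s)f(u)\,ds\,du .
\end{gather*}

\begin{lem}
For small $h$, we have $c\le f_h\le C$, $\|B_h\|\le Ch$ and $\int_D\|B_h\|\le Ch^2$. If $h\to0$ and $h'/h\to t\in(0,\infty)$, then for $g$ and $V$ continuous on $\overline D$,
\begin{equation}\label{det}
h^{-3}\!\int_DB_h\T B_{h'}f\to Hb(1,t),\quad
h^{-2}\!\int_Dg\T B_hf\to J(g),\quad
h^2\Omega_{h,h'}(V)\to v(1,t)\!\int_DV .
\end{equation}
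\end{lem}

\begin{proof}
A Lipschitz domain occupies at least a fixed fraction of every small disc centered in it, and $K$ is bounded below near the origin. This gives the bounds on $f_h$. Let
\[
c_h(s)=\frac{\int_DK_h(u-s)(u-s)\,du}{\int_DK_h(u-s)\,du}.
\]
The numerator would vanish if $D$ were $\R^2$, so Condition 4 gives
\[
\|c_h(s)\|\le Ch\exp\{-\operatorname{dist}(s,\partial D)/(2h)\}.
\]
In particular $\int_D\|c_h\|\le Ch^2$. Taylor expansion of $\gamma$ and $f$ gives $B_h=\nabla\gamma\,c_h+\widetilde B_h$, where $\|\widetilde B_h\|\le Ch^2$ on $D$ and, at each $s\in D$,
\[
h^{-2}\widetilde B_h\to\tfrac\kappa2(\Delta\gamma+2\nabla\gamma\,\nabla f/f).
\]
The bounds on $B_h$ follow. The terms containing $\widetilde B$ contribute $O(h^4)$ to the first integral in \eqref{det}. In the second, they give the interior part of $J(g)$ by dominated convergence.

For the terms in $c_h$, a partition of unity reduces the problem to a chart in which $D=\{(x,y):y>\varphi(x)\}$ with $\varphi$ Lipschitz. Substitute $s=(x,\varphi(x)+h\tau)$, so that $ds=h\,dx\,d\tau$ and $\operatorname{dist}(s,\partial D)\ge ch\tau$. At almost every $x$ the function $\varphi$ is differentiable. There $(D-s)/h$ converges locally to the half-plane $\{a:a\T\nu>-u\}$, where $u=\tau\{1+\varphi'(x)^2\}^{-1/2}$. By radial symmetry, $c_{h'}(s)/h\to t\phi(u/t)\nu$. Since $dx\,d\tau=d\ell\,du$ and $\|c_{h'}(s)\|/h\le Ce^{-c\tau}$, dominated convergence gives the first two limits.

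For the third, the substitution $s=u+ha$ shows that $h^2\int_D\omega_h(s,u)\omega_{h'}(s,u)f(s)\,ds$ is bounded and tends to $v(1,t)/f(u)$ for every $u\in D$.
\end{proof}

For the stochastic terms we use the notation of \citet{EKY13}. Write $Z\prec a$, or $Z=O_\prec(a)$, if for all $\delta,C>0$ we have $\Pr(\|Z\|>n^\delta a)\le n^{-C}$ for large $n$, uniformly in all indices and bandwidths. By Condition 5, such bounds hold simultaneously over these parameters, and hence also at data-dependent bandwidths. Put
\[
\eta=(nh^2)^{-1/2}\le n^{-1/6},\qquad R_h=nh^3+h^{-2}\in[n^{2/5},2n^{2/3}].
\]
We use two standard moment bounds.
\begin{itemize}
\item[(M1)] If the $Z_j$ are i.i.d.\ and $E\|Z_j\|^\alpha\le C_\alpha a^\alpha h^{2-2\alpha}$ for all $\alpha\ge2$, then $n^{-1}\sum_j(Z_j-EZ_j)\prec a\eta$. This follows from Rosenthal's inequality.
\item[(M2)] Suppose the triples $(Z_i,Z_i',Z_i'')$ are independent and centered, with uniformly bounded moments of each order. For nonrandom coefficients, a sum over distinct indices satisfies $\sum c_{ijj'}Z_iZ_j'Z_{j'}''\prec(\sum c_{ijj'}^2)^{1/2}$, and likewise for one or two indices. To see this, split the sum according to the order of the indices and apply repeatedly the bound $\|\sum_iD_i\|_{L^\alpha}^2\le C_\alpha\sum_i\|D_i\|_{L^\alpha}^2$ for martingale differences, a consequence of Burkholder's inequality.
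\end{itemize}

For $g:D\to\R^p$, let $[g]$ be the $n$-vector with entries $z_i\T g(s_i)$, so that $\mu=[\gamma]$. Define
\begin{gather*}
d_{m,h}=\widehat\mu_{m,h}-[Q_m\gamma],\qquad d^-_{m,h}=\widehat\mu^-_{m,h}-[Q_m\gamma],\\
\zeta_{mj}=Q_mz_j\{\epsilon_j+z_j\T(I-Q_m)\gamma(s_j)\},\qquad V_{lm}(u)=E(\zeta_{l1}\T\zeta_{m1}\mid s_1=u).
\end{gather*}
Since $E(z_jz_j\T)=I$, we have $E(\zeta_{mj}\mid s_j)=0$.

\begin{lem}
Let $h,h'\in\mathcal G_n$, with $h'/h$ in a fixed compact subset of $(0,\infty)$, and let $g$ be a fixed bounded function. Then
\begin{gather}
d_{l,h}\T d_{m,h'}=n\int_DB_h\T Q_lQ_mB_{h'}f+\Omega_{h,h'}(V_{lm})+O_\prec(n^{-1/18}R_h),\label{dd}\\
[g]\T d_{m,h}=n\int_Dg\T Q_mB_hf+O_\prec(n^{1/2}+h^{-2}),\label{gd}\\
\epsilon\T d_{m,h}-\widehat\sigma^2\tr P_{m,h}\prec R_h^{1/2},\qquad \epsilon\T d^-_{m,h}\prec R_h^{1/2}.\label{ed}
\end{gather}
Relation \eqref{dd} also holds with $d^-$ in place of $d$.
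\end{lem}

\begin{proof}
Let $a_{ij}=\omega_h(s_i,s_j)/n$ for $j\ne i$ and $a_{ii}=0$, and define $a'_{ij}$ in the same way from $h'$. Then $a_{ij}\le C\eta^2$. By (M1), applied conditionally on one site, all row and column sums of the matrix $a$ are $O_\prec(1)$. Consequently
\begin{equation}\label{anorm}
\|a\|_{\rm op}\prec1,\qquad \sum_ja_{ij}^2\prec\eta^2,\qquad \|a\|_F\prec h^{-1}.
\end{equation}
Again by (M1),
\begin{gather*}
\sum_ja_{ij}z_jz_j\T=I+O_\prec(\eta),\qquad U_{mi}:=\sum_ja_{ij}\zeta_{mj}\prec\eta,\\
\sum_ja_{ij}z_jz_j\T Q_m\{\gamma(s_j)-\gamma(s_i)\}=Q_mB_h(s_i)+O_\prec(h\eta).
\end{gather*}
Including observation $i$ changes the first two sums by $O_\prec(\eta^2)$ and leaves the last unchanged. The fit at $s_i$ is the weighted regression of $y_j$ on $z_j$ with coefficient restricted to the range of $Q_m$. Its normal equations therefore give
\begin{equation}\label{lin}
(d_{m,h})_i=z_i\T\{Q_mB_h(s_i)+U_{mi}\}+O_\prec(h\eta+\eta^2),
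\end{equation}
and the same expansion holds for $d^-_{m,h}$. The vector of remainders has norm $O_\prec(1+\eta/h)=O_\prec(n^{-1/6}R_h^{1/2})$. It thus suffices to prove \eqref{dd} for the leading terms in \eqref{lin}. Write $z_iz_i\T=I+E_i$, where $E_i$ is centered.

The product of the two bias terms is a sum of $n$ i.i.d.\ variables of size $h^2$. It equals the first term of \eqref{dd} up to $O_\prec(n^{1/2}h^2)$, and $n^{1/2}h^2\le\eta R_h$.

A mixed product has the form $\sum_{i\ne j}a'_{ij}B_h(s_i)\T Q_l(I+E_i)\zeta_{mj}$. Condition on the sites and use (M2) and \eqref{anorm}. The part with $I$ is $O_\prec(n^{1/2}h)$ and the part with $E_i$ is $O_\prec(1)$. Here $1\le n^{1/2}h\le h^{1/2}R_h\le n^{-1/18}R_h$.

The remaining product is $\sum_{i,j,j'}a_{ij}a'_{ij'}\zeta_{lj}\T(I+E_i)\zeta_{mj'}$. For $j\ne j'$, (M2) bounds the part with $I$ by $\|a\T a'\|_F\prec h^{-1}$, and the part with $E_i$ by $n^{1/2}\eta^2\le h^{-1}$. For $j=j'$, center $\zeta_{mj}\zeta_{lj}\T$ given the sites. The array $a_{ij}a'_{ij}$ has row and column sums $O_\prec(\eta^2)$, so by (M2) this part equals
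\[
\sum_{i,j}a_{ij}a'_{ij}V_{lm}(s_j)+O_\prec(n^{1/2}\eta^2).
\]
Apply (M1) to the sum over $j$ given $s_i$, with scale $h^{-2}$, and then average over $i$. The result is $\Omega_{h,h'}(V_{lm})+O_\prec(\eta h^{-2})$. This proves \eqref{dd}. With Lemma 1, it also gives $\|d_{m,h}\|^2\prec R_h$.

For \eqref{gd}, the remainders in \eqref{lin} contribute $O_\prec\{n(h\eta+\eta^2)\}=O_\prec(n^{1/2}+h^{-2})$. The bias term is an i.i.d.\ sum within $O_\prec(n^{1/2})$ of the stated mean. The term in $U_{mi}$ is $O_\prec(n^{1/2})$ by the argument for the mixed product.

For \eqref{ed}, condition on all $(s_i,X_i)$ and write $d_{m,h}=d^0+P_{m,h}\epsilon$. The preceding argument with $\epsilon=0$ gives $\|d^0\|^2\prec R_h$. The entries of $P_{m,h}$ are $O_\prec\{\omega_h(s_i,s_j)/n\}$, so $\|P_{m,h}\|_F\prec h^{-1}$ and $\tr P_{m,h}\prec h^{-2}$. By (M2), $\epsilon\T d_{m,h}-\sigma^2\tr P_{m,h}\prec R_h^{1/2}$. The same argument applies to the leave-one-out smoother, whose trace is zero.

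Finally, model $M^*$ is quasi-correct. Its residual sum of squares is therefore $\|\epsilon-d_{M^*,h}\|^2=n\sigma^2+O_\prec(n^{2/3})$ at every bandwidth in the grid. Hence $\widehat\sigma^2-\sigma^2\prec n^{-1/3}\le h$, and $(\widehat\sigma^2-\sigma^2)\tr P_{m,h}\prec h^{-1}\le R_h^{1/2}$.
\end{proof}

Define
\[
\Lambda_n(x,h)=Hb_1nh^3+\sigma^2|D|v_1\,x\,h^{-2}.
\]
For $x>0$, its minimum over $h>0$ is attained at $h=(c_1x/n)^{1/5}$, where $c_1=2\sigma^2|D|v_1/(3Hb_1)$. The minimum is $c_2x^{3/5}n^{2/5}$ with $c_2=\frac52Hb_1c_1^{3/5}$, and the two terms make up $2/5$ and $3/5$ of it.

\begin{lem}
For $m\le M_0$, $n^{1/5}\widehat h_m\pto(c_1p_m)^{1/5}$. Moreover, $n^{-2/5}L_n^\circ\pto c_2p_1^{3/5}$.
\end{lem}

\begin{proof}
For $l,m\le M_0$ we have $[Q_m\gamma]=\mu$, $Q_mB_h=B_h$ and $V_{lm}=\sigma^2\tr(Q_lQ_m)$. Also $\mathrm{CV}_m(h)=\|\epsilon-d^-_{m,h}\|^2$. By Lemmas 1 and 2, both $\|d_{m,h}\|^2$ and $\mathrm{CV}_m(h)-\|\epsilon\|^2$ equal $\{1+o_p(1)\}\Lambda_n(p_m,h)$, uniformly on $\mathcal G_n$. As a function of $n^{1/5}h$, the quantity $n^{-2/5}\Lambda_n(p_m,h)$ has a unique minimizer and tends to infinity at both ends of $(0,\infty)$. Both claims now follow from Condition 5.
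\end{proof}

\begin{lem}
For the Gaussian and bisquare kernels, $\phi$ is convex on $[0,\infty)$.
\end{lem}

\begin{proof}
The Gaussian case is due to \citet{S53}; the following argument covers both. For the bisquare kernel, $k(u)=\frac{16}{5\pi}(1-u^2)_+^{5/2}$. Work on the set of $u\ge0$ where $k(u)>0$. There $\chi=-k'/k$ equals $u$ or $5u/(1-u^2)$, so $\chi\ge0$ and $\chi'>0$.

Put $y=-\phi'$. Differentiation gives $y=(u+\phi)k(u)/\int_{-u}^\infty k>0$, and then
\[
(u+\phi)\,y'/y=1-2y-\chi\cdot(u+\phi)=:\Gamma .
\]
The value $y(0)$ is $2/\pi$ or $1024/(175\pi^2)$. Both exceed $1/2$, so $\Gamma(0)<0$. At any zero of $\Gamma$ we have $y'=0$ and $y\le1/2$, and hence $\Gamma'=-\chi'\cdot(u+\phi)-\chi\cdot(1-y)<0$. This is impossible at a first zero. Thus $\Gamma<0$ and $\phi''=-y'>0$. For the bisquare kernel, $\phi$ decreases to zero at $u=1$ and vanishes afterwards, so convexity extends to $[0,\infty)$.
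\end{proof}

For a nonempty set $\A$, let $G_\A$ be the inverse of the principal submatrix $\Sigma_{\A\A}$, padded with zeros to size $p\times p$. The projection belonging to $\A$ is $Q_\A=\Sigma^{1/2}G_\A\Sigma^{1/2}$.

\begin{lem}
The matrices $Q_\A$ span the space of symmetric matrices that are block diagonal with respect to the connected components of the graph of $\Sigma$.
\end{lem}

\begin{proof}
The matrices $\Sigma^{1/2}$ and $G_\A$ are block diagonal. It therefore suffices to show that $e_je_l\T+e_le_j\T$ lies in the span of the $G_\A$ whenever $j$ and $l$ are in the same component. We use induction on their graph distance. For $j=l$, use $G_{\{j\}}$.

Otherwise, let $\A$ be the vertex set of a shortest path from $j$ to $l$. In path order, $\Sigma_{\A\A}$ is tridiagonal with nonzero superdiagonal. Up to sign, $(G_\A)_{jl}$ is the product of the superdiagonal entries divided by $\det\Sigma_{\A\A}$, so it is nonzero. Every other pair of indices in $\A$ is at smaller distance, and the corresponding entries of $G_\A$ can be subtracted by the induction hypothesis.
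\end{proof}

\noindent\textbf{Proof of Theorem 1}

Write $d_m=d_{m,\widehat h_m}$. The error of model $m$ is $[g_m]+d_m$, where $g_m=0$ for $m\le M_0$, and $\|d_m\|\prec n^{1/3}$ for every $m$. The functions $b$ and $v$ are homogeneous of degrees $3$ and $-2$. Hence Lemmas 1--3 give
\begin{equation}\label{gram}
d_l\T d_m/L_n^\circ\pto\Psi_{lm},\qquad l,m\le M_0 .
\end{equation}
For $l\le M_0<m$, we have $|d_l\T d_m|\le\|d_l\|\|d_m\|=o_p(n^{3/5})$. Together with \eqref{det} and \eqref{gd}, this gives
\begin{equation}\label{cross}
d_l\T([g_m]+d_m)=n\widehat h_l^2\{J(g_m)+o_p(1)\}=O_p(n^{3/5}).
\end{equation}

For $w\in\mathcal H_n$, let $u=\sum_{m>M_0}w_m$ and $d_F=\sum_{m>M_0}w_m([g_m]+d_m)$. For each $m>M_0$,
\[
-n^{-1}\mu\T([g_m]+d_m)\pto\int_D\|g_m\|^2f>0 .
\]
Since $\|\mu\|^2/n$ converges in probability, the Cauchy--Schwarz inequality shows that, with probability tending to one, $\|d_F\|^2\ge cnu^2$ for all $w$. All $\Psi_{lm}$ are positive, so $\Psi(w)\ge c(1-u)^2$. With probability tending to one, therefore,
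\begin{equation}\label{low}
L_n^\circ\Psi(w)+\|d_F\|^2\ge c(n^{2/5}+nu^2)\qquad\text{for all }w\in\mathcal H_n .
\end{equation}
By \eqref{gram} and \eqref{cross}, $L_n(w)$ differs from the left side of \eqref{low} by $o_p(n^{2/5})+uO_p(n^{3/5})$. By \eqref{ed},
\begin{align*}
\widehat C_n(w)-\|\epsilon\|^2-L_n(w)&=-2\sum_mw_m\big(\epsilon\T[g_m]+\epsilon\T d_m-\widehat\sigma^2\tr P_{m,\widehat h_m}\big)\\
&=uO_p(n^{1/2})+o_p(n^{2/5}).
\end{align*}
Now $un^{3/5}\le n^{-1/10}(n^{2/5}+nu^2)$. Thus both $L_n(w)$ and $\widehat C_n(w)-\|\epsilon\|^2$ equal
\[
\{1+o_p(1)\}\{L_n^\circ\Psi(w)+\|d_F\|^2\},
\]
uniformly on $\mathcal H_n$. Comparison with a point of $\mathcal H^*$ shows that a minimizer of either function has $u=o_p(1)$ and $\Psi(w)+\|d_F\|^2/L_n^\circ\le\Psi^*+o_p(1)$. By continuity, $u=o_p(1)$ also implies $\Psi(w)\ge\Psi^*-o_p(1)$. This proves the first two claims, and the third follows by compactness of $\mathcal H_n$. \qed

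\medskip
\noindent\textbf{Proof of Corollary 1}

By \eqref{gram}, the matrix $(\Psi_{lm})$ is positive semidefinite, so $\Psi$ is convex. Its value at $w_1^0$ is one, and its derivative there toward $w_m^0$ is $2\{\psi(t_m)-1\}$. This proves the equivalence. If all these derivatives with $2\le m\le M_0$ are positive, then $\mathcal H^*=\{w_1^0\}$.

(i) By Lemma 4, $t\mapsto t\phi(u/t)$ is convex for each $u\ge0$. Hence $b(1,t)/b_1$ is convex, and its slope at $t=1$ is $b_1^{-1}\int_0^\infty\phi\,(\phi-u\phi')\,du=3/2$. For $t\ge1$, direct integration shows that $v(1,t)/v_1$ equals
\[
\frac2{1+t^2}\quad\text{(Gaussian)},\qquad \frac5{3t^2}-\frac5{6t^4}+\frac1{6t^6}\quad\text{(bisquare)}.
\]
Both functions have slope $-1$ at $t=1$ and are strictly convex on $[1,\infty)$. In the bisquare case the second derivative is $t^{-8}(10t^4-\frac{50}3t^2+7)$, and the quadratic in $t^2$ has discriminant $-20/9$. So $\psi$ is strictly convex on $[1,\infty)$, with $\psi(1)=1$ and slope zero at $1$. Hence $\psi(t)>1$ for $t>1$, and Theorem 1 applies.

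(ii) The Cauchy--Schwarz inequality gives $b(1,t)\le t^{3/2}b_1$. For the boxcar kernel and $t\ge1$, this yields $\psi(t)\le\frac25t^{3/2}+\frac35t^{-2}$. The bound is convex, equals one at $t=1$, and is below $0.95$ at $t=2^{1/5}$. It is therefore below one on $(1,2^{1/5}]$.

For the Epanechnikov kernel, $v(1,t)/v_1=\frac32t^{-2}-\frac12t^{-4}$ for $t\ge1$. Thus, for $x\ge0$,
\[
\psi(e^x)\le0.4e^{3x/2}+0.9e^{-2x}-0.3e^{-4x}.
\]
At $x=0$ the right side has value $1$, first derivative $0$ and second derivative $-0.3$. Its third derivative is below $15$ on $[0,0.06]$. It is therefore at most $1-0.15x^2+2.5x^3<1$ for $0<x<0.06$, and $\frac15\log\frac43<0.06$.

In both cases the compact set $\mathcal H^*$ excludes $w_1^0$, and Theorem 1 gives the statement about the weights. \qed

\medskip
\noindent\textbf{Proof of Theorem 2}

By \eqref{ed}, half the derivative of $\widehat C_n$ at $w_1^0$ toward $w_m^0$ is
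\[
d_1\T([g_m]+d_m-d_1)-\epsilon\T[g_m]+o_p(n^{2/5}).
\]
For $m\le M_0$ this equals $L_n^\circ\{\psi(t_m)-1+o_p(1)\}$ by \eqref{gram}. For $m>M_0$ it equals $n\widehat h_1^2\{J(g_m)+o_p(1)\}$ by \eqref{cross}. Since $\widehat C_n$ is convex, $w_1^0$ is its unique minimizer when all these derivatives with $m\ge2$ are positive. It is not a minimizer when one of them is negative. \qed

\medskip
\noindent\textbf{Proof of Theorem 3}

Let $g_w=\{Q(w)-I\}\gamma$, $\delta_w^2=\int_D\|g_w\|^2f$ and $d=\sum_mw_md_{m,h}$. Then $L_n(w,h)=\|[g_w]+d\|^2$. We compare it with
\[
\mathcal L(w,h)=n\delta_w^2+\Lambda_n(\pe(w),h).
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal U=\operatorname{span}\gamma(D)$. The matrix $\int_D\gamma\gamma\T f$ is positive definite on $\mathcal U$, so
\begin{equation}\label{res}
\|\{Q(w)-I\}\Pi\|_F\le C\delta_w .
\end{equation}
Hence either $\delta_w\ge1/(2C)$ or $\pe(w)\ge\|Q(w)\Pi\|_F^2\ge1/4$. In both cases
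\begin{equation}\label{low2}
\mathcal L(w,h)\ge c(n\delta_w^2+R_h).
\end{equation}
The estimates below are uniform on $\mathcal W_n\times\mathcal G_n$, with powers of $\|w\|_1\le\log n$ absorbed in $O_\prec$.

The functions $g_w$ lie in a fixed finite-dimensional space. Expand them in a basis that is orthonormal in $L^2(f)$. The law of large numbers, Chebyshev's inequality and \eqref{gd} give, respectively,
\begin{gather*}
\|[g_w]\|^2=n\delta_w^2\{1+o_p(1)\},\qquad \epsilon\T[g_w]=n^{1/2}\delta_wO_p(1),\\
[g_w]\T d=\delta_wO_\prec(nh^2+n^{1/2}+h^{-2})=n^{1/2}\delta_wO_\prec(n^{-1/18}R_h^{1/2}).
\end{gather*}
Put $V_w=\sum_{l,m}w_lw_mV_{lm}\ge0$, so that $\int_DV_w=\sigma^2|D|\pe(w)$. By \eqref{dd},
\[
\|d\|^2=n\int_D\|Q(w)B_h\|^2f+\Omega_{h,h}(V_w)+O_\prec(n^{-1/18}R_h).
\]
The $V_w$ also lie in a fixed finite-dimensional space of continuous functions, so their coordinates in any fixed basis are $O(\int_DV_w)$. Applying \eqref{det} to such a basis gives
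\[
\Omega_{h,h}(V_w)=\{1+o(1)\}\sigma^2|D|v_1\pe(w)h^{-2}.
\]
Since $B_h$ takes values in $\mathcal U$, \eqref{det} and \eqref{res} give
\[
n\int_D\|Q(w)B_h\|^2f=nh^3\{Hb_1+o(1)+O(\delta_w+\delta_w^2)\}.
\]
Here $nh^3(\delta_w+\delta_w^2)\le2h^{3/2}(n\delta_w^2+R_h)$. In view of \eqref{ed} and \eqref{low2}, both $L_n(w,h)$ and $\widehat C_n(w,h)-\|\epsilon\|^2$ equal $\{1+o_p(1)\}\mathcal L(w,h)$. This proves the second limit.

By Lemma 3, the first limit follows if $n^{-2/5}\inf\mathcal L\to c_2(\pe^*)^{3/5}$. For the upper bound, fix $w\in\mathcal W\cap\mathcal F$, which lies in $\mathcal W_n$ for large $n$, and minimize over $h$. For the lower bound, note that $\mathcal L=O(n^{2/5})$ forces $\delta_w\to0$. By \citet{H52}, the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints. So \eqref{res} yields $w'\in\mathcal W\cap\mathcal F$ with $\|w-w'\|\le C\delta_w$. As $\pe^{1/2}$ is a seminorm, $\pe(w)\ge\pe^*-o(1)$. Finally, $\mathcal L\ge c_2\pe(w)^{3/5}n^{2/5}$.

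If $w\in\mathcal H_n\cap\mathcal F$, then $0=\gamma\T\{I-Q(w)\}\gamma=\sum_mw_m\|g_m\|^2$ on $D$, so $w\in\mathcal H_T$. Then $Q(w)$ is the identity on the range of $Q_1$, and $\pe(w)\ge p_1$. \qed

\medskip
\noindent\textbf{Proof of Theorem 4}

(i) For a component $\mathcal C$, let $\mathcal U_{\mathcal C}\subset\R^p$ be the span of the $\mathcal C$-blocks of the vectors $\gamma(s)$, $s\in D$. Since $\Sigma^{1/2}$ is block diagonal and invertible, $\dim\mathcal U_{\mathcal C}=\dim\operatorname{span}\{\beta_j:j\in\mathcal C\}$. Let $\Pi'$ be the orthogonal projection onto $\bigoplus_{\mathcal C}\mathcal U_{\mathcal C}$, which has rank $r$.

For $w\in\mathcal F$, the matrix $Q(w)$ is block diagonal and fixes every $\gamma(s)$, so $Q(w)\Pi'=\Pi'$. Hence $\pe(w)\ge r$. By Lemma 5, $\Pi'=Q(w')$ for some $w'$, and $w'\in\mathcal F$. Model 1 contributes nothing to $N$, so
\[
\pe\{(1-t)w_1^0+tw'\}=r+(p_1-r)(1-t)^2+t^2N(w').
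\]
If $r<p_1$, this is below $p_1$ for small $t>0$. Taking $t=1$ gives $\pe^*\le r+N(w')$, and $N(w')$ is proportional to $\sigma^{-2}$.

(ii) For any $w$ and fixed $s$, define the three-way array
\[
T=\sum_mw_mQ_m\otimes(I-Q_m)\gamma(s),\qquad T_{abc}=\sum_mw_m(Q_m)_{ab}\{(I-Q_m)\gamma(s)\}_c .
\]
Write $T(x,y)$ for the vector with entries $\sum_{b,c}T_{abc}x_by_c$. The integrand in $N(w)$ is $E\|T(z_1,z_1)\|^2$. Since $Q_m(I-Q_m)=0$, we have $\sum_bT_{abb}=0$. For standard normal $z_1$, it follows that
\[
E\|T(z_1,z_1)\|^2=\|T\|_F^2+\sum_{a,b,c}T_{abc}T_{acb}.
\]
Because $T_{abc}=T_{bac}$, the last sum is the inner product of any two of the three cyclic permutations of $T$. The sum of these three arrays has nonnegative squared norm, so this inner product is at least $-\frac12\|T\|_F^2$. Hence
\begin{equation}\label{iss}
\tfrac12\|T\|_F^2\le E\|T(z_1,z_1)\|^2\le2\|T\|_F^2 .
\end{equation}

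Now let $w\in\mathcal F$ and $A=Q(w)$. Put $\xi_j=\Sigma^{1/2}e_j$ and $\xi_j^*=\Sigma^{-1/2}e_j$, so that $\gamma\T\xi_j^*=\beta_j$. If $j\in\A_m$, then $Q_m\xi_j=\xi_j$. If $j\notin\A_m$, then $Q_m\xi_j^*=0$. In either case
\[
(\gamma\T Q_m\xi_j^*)\,Q_m\xi_j=(\gamma\T Q_m\xi_j^*)\,\xi_j .
\]
Summing with weights $w_m$ and using $A\gamma=\gamma$, we obtain
\[
T(\xi_j,\xi_j^*)=\beta_j(s)(A-I)\xi_j .
\]
The Gram matrix of the tensors $\xi_j\otimes\xi_j^*$ is the entrywise product $\Sigma\circ\Sigma^{-1}$. By the Schur product theorem, $\Sigma\circ\Sigma^{-1}\preceq\Sigma\circ(\lambda^{-1}I)=\lambda^{-1}I$. Therefore
\[
\|T\|_F^2\ge\lambda\sum_j\beta_j(s)^2\|(I-A)\xi_j\|^2 .
\]
By \eqref{iss}, $N(w)\ge\tr\{(I-A)W(I-A)\}$, where $W=\frac\lambda2\Sigma^{1/2}\operatorname{diag}(S_j)\Sigma^{1/2}$. In an orthonormal eigenbasis of $W$, with eigenvalues $\alpha_j$,
\[
\pe(w)\ge\sum_j\{A_{jj}^2+\alpha_j(1-A_{jj})^2\}\ge\sum_j\frac{\alpha_j}{1+\alpha_j}.
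\]
The $\alpha_j$ are also the eigenvalues of $\frac\lambda2\operatorname{diag}(S_j^{1/2})\,\Sigma\operatorname{diag}(S_j^{1/2})\succeq\frac{\lambda^2}2\operatorname{diag}(S_j)$. Monotonicity of eigenvalues gives the bound. Exactly $p_1$ of the $S_j$ are nonzero, and they tend to infinity as $\sigma\to0$. \qed

\medskip
\noindent\textbf{Proof of Theorem 5}

(i) Let $u=\Sigma^{1/2}\theta$ be any unit vector. Since $1=(1-\rho)\|\theta\|^2+\rho(\sum_i\theta_i)^2$, both $\|\theta\|$ and $|\sum_i\theta_i|$ are at most $C_\rho$. Assign the weights
\[
w_{\{i,j\}}=-\frac{1-\rho^2}\rho\,\theta_i\theta_j,\qquad w_{\{i\}}=\theta_i^2+\frac{\theta_i}\rho\sum_{j\ne i}\theta_j .
\]
The inverse of a $2\times2$ principal submatrix of $\Sigma$ has diagonal entries $1/(1-\rho^2)$ and off-diagonal entries $-\rho/(1-\rho^2)$. Hence $\sum_\A w_\A G_\A=\theta\theta\T$, that is, $Q(w)=uu\T$. The array $T$ of the previous proof becomes
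\[
T=uu\T\otimes\gamma-\sum_\A w_\A Q_\A\otimes Q_\A\gamma .
\]
We claim that $\|T\|_F\le C_\rho\|\gamma\|$. By homogeneity, take $\|\gamma\|=1$. The first term then has norm one.

Embed $\R^p$ isometrically in $\R^{p+1}$ by $\xi_j\mapsto\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_j$, and let $\gamma_0,\ldots,\gamma_p$ be the new coordinates of $\gamma$. In these coordinates $Q_{\{i,j\}}$ is a fixed $3\times3$ matrix, depending only on $\rho$, placed in rows and columns $(0,i,j)$. Similarly, $Q_{\{i\}}$ is a fixed $2\times2$ matrix placed in rows and columns $(0,i)$.

Each of the sequences $c_i=\theta_i$, $c_i=\theta_i^2$ and $c_i=w_{\{i\}}$ satisfies $\|c\|+|\sum_ic_i|\le C_\rho$. For each of them,
\begin{equation}\label{tame}
\Big\|\sum_{i=1}^pc_i\gamma_i^{a}\,e_i^{\otimes a'}\Big\|_F\le C_\rho,\qquad a\in\{0,1\},\quad a'\in\{0,1,2,3\}.
\end{equation}
Indeed, the left side is at most $\|c\|$ unless $a=a'=0$, when it equals $|\sum_ic_i|$.

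Expanding $Q_{\{i,j\}}\otimes Q_{\{i,j\}}\gamma$ gives $3^4$ terms. Each is a fixed constant times $\gamma_{l_4}e_{l_1}\otimes e_{l_2}\otimes e_{l_3}$, with a fixed assignment of the symbols $0,i,j$ to $l_1,\ldots,l_4$. Multiply one such term by $\theta_i\theta_j$, and write its sum over $i\ne j$ as the sum over all $(i,j)$ minus the diagonal. Apart from factors $e_0$ and $\gamma_0$ and the order of the tensor factors, the full sum is a tensor product of two sums of the form \eqref{tame} with $c_i=\theta_i$. The diagonal is one such sum with $c_i=\theta_i^2$. In the same way, the one-covariate models give $2^4$ such sums with $c_i=w_{\{i\}}$. This proves the claim.

The graph of $\Sigma$ is complete, so $\mathcal U=\operatorname{span}\gamma(D)$ has dimension $r$. Add the weight vectors belonging to an orthonormal basis of $\mathcal U$. The sum $w$ satisfies $Q(w)=\Pi$ and $\|T\|_F\le C_\rho r\|\gamma(s)\|$. Hence $w\in\mathcal F$ and $\tr\{Q(w)^2\}=r$, and \eqref{iss} gives $N(w)\le C_\rho r^2S$ after enlarging the constant.

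(ii) Here every $\gamma(s)$ is a multiple of $u=p^{-1/2}(1,\ldots,1)\T$. For $|\A|=q$, the number $\alpha=u\T Q_\A u$ is the squared correlation between the mean of the covariates in $\A$ and the mean of all covariates. Thus
\[
\alpha=\frac{\rho+(1-\rho)/p}{\rho+(1-\rho)/q}\ge\frac1{1+\varepsilon}.
\]
Give these models equal weights with total $1/\alpha$. Then $Q(w)$ commutes with all coordinate permutations, $u\T Q(w)u=1$, and $\tr Q(w)=q/\alpha$. So $Q(w)u=u$, which means $w\in\mathcal F$, and
\[
\tr\{Q(w)^2\}=1+\frac{(q/\alpha-1)^2}{p-1}.
\]
For the models used, $\|g_m\|^2=(1-\alpha)\|\gamma\|^2\le\varepsilon\|\gamma\|^2$. Since $w\ge0$ and $\tr(Q_lQ_m)\ge0$,
\[
\|T\|_F^2=\sum_{l,m}w_lw_m\tr(Q_lQ_m)\,g_l\T g_m\le\varepsilon\|\gamma\|^2\tr\{Q(w)^2\}.
\]
The bound now follows from \eqref{iss}. \qed

\medskip
\noindent\textbf{Proof of Corollary 2}

Here $p_1=p$ and $r=1$, so Theorems 4(i) and 5(i) give $1\le\pe^*\le\min\{p,1+C_\rho S\}$. Also $\lambda=1-\rho$ and $S_j=S/(\theta\T\Sigma\theta)\ge S/p$. Theorem 4(ii) then gives
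\[
\pe^*\ge\frac{p(1-\rho)^2S}{2p+(1-\rho)^2S}\ge\frac{(1-\rho)^2}3\min\{p,S\}.
\]
Thus $\pe^*$ has the order of $\min\{p,1+S\}$, and Theorem 3 completes the proof. \qed

\end{document}
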